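# Second-order accuracy of the bootstrap for pattern-based change point detection

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A change point test has to decide whether observations $Y_1,\dots,Y_n$ share one distribution, or whether their distribution switches at some moment $\tau$. A sliding window test compares the $h$ observations before each time $t$ with the $h$ observations after it by a likelihood ratio test (LRT) statistic $T_h(t)$. Buzun and Avanesov (2017) proposed to convolve $\sqrt{2T_h(t)}$ with a *pattern*, which is the shape this curve takes near a change, and to calibrate the maximum of the convolution by a weighted bootstrap. For a fixed parameter dimension, their main theorem bounds the calibration error by $h^{-1/6}$ times a power of $\log n$. Their simulations suggest a decay faster than $h^{-1/2}$.

The general tools stop at $h^{-1/2}$. Up to logarithms, this is the accuracy of the strong approximations of Komlós, Major and Tusnády (1975) and Zaitsev (1998). It also corresponds to the rate in the recent Gaussian approximations over rectangles with arbitrary covariance by Chernozhukov, Chetverikov, Kato and Koike (2026) and Lopes and Masini (2026). The bootstrap couplings of Cattaneo, Masini and Underwood (2026) and the bound of Wu (2026) for Euclidean moving sums cover broader settings at slower rates.

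Higher-order results for coordinate maxima are given by Koike (2024), Das (2026) and Jirak and Peer (2027). They require a Stein kernel or Cramér's condition, together with spectral or correlation bounds. Here adjacent window contrasts have correlation $1-3/(2h)$, the data may be discrete, and a signed pattern can make the acceptance region non-convex.

We prove that, up to logarithms, the same procedure estimates the null distribution with error $h^{-1}+n^{-1/2}$, and that the test based on finitely many bootstrap replicates has level error $h^{-1}$. The pattern is responsible for the gain. Without it, the distribution cannot in general be bootstrapped to better than $h^{-1/2}$.

The proof writes the statistic, up to $h^{-1}$, as an even function of a Gaussian vector plus even perturbations, one for each scale $\eta$. The perturbation at scale $\eta$ moves the statistic by $\eta h^{-1/2}$. Together with its predecessors, it changes the Gaussian density by a relative amount $\eta^{-1}h^{-1/2}$. By symmetry only the product of these two numbers survives.

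Several ingredients are borrowed:

- the dyadic scheme of Komlós, Major and Tusnády, here run in the multiwavelet basis of Alpert (1993);
- polynomial couplings in the spirit of Davie (2017), built with the flow of Moser (1965);
- the parity principle of Hall (1988);
- the inversion formula for one-dependent sequences (Borodin, Diaconis and Fulman, 2010; Pitman and You, 2021).

That unequal weights can replace Cramér's condition is known for linear statistics (Klartag and Sodin, 2012).

Section 2 recalls the procedure and Section 3 states the results. All proofs are in the Appendix.

## 2 Procedure

Let $l_i(\theta)=l(Y_i,\theta)$, $\theta\in\Theta\subset\mathbb R^p$, be a possibly misspecified log-likelihood. At time $t$, let $L_-$ and $L_+$ be the sums of $l_i$ over $t-h<i\le t$ and $t<i\le t+h$, with maximisers $\hat\theta_\pm$. Put
$$T_h(t)=\max L_-+\max L_+-\max(L_-+L_+).\tag{T}$$
For a pattern $P$ and $n\ge4h$, the test statistic is
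$$M=\max_{2h\le\tau\le n-2h}\mathrm{TP}(\tau),\qquad \mathrm{TP}(\tau)=\sum_tP_\tau(t)\sqrt{2T_h(t)},\qquad P_\tau(t)=\frac1hP\Big(\frac{t-\tau}h\Big).\tag{TP}$$

The bootstrap draws independent weights $u_i\sim\mathcal N(1,1)$, forms $L^\flat_\pm$ from the terms $u_il_i$, and sets
$$T^\flat_h(t)=\max L^\flat_-+\max L^\flat_+-\max_\theta\{L^\flat_-(\theta)+L^\flat_+(\theta+\hat\theta_+-\hat\theta_-)\}.\tag{Tb}$$
All arguments are restricted to $\Theta$. Substituting $T_h^\flat$ in (TP) gives $\mathrm{TP}^\flat$ and $M^\flat$. We write $\mathbb P^\flat$ for probability given the data.

## 3 Main results

We work under the null hypothesis that the $Y_i$ are i.i.d., and assume the following.

**(L1)** $\Theta$ is compact and convex, $l(y,\cdot)$ is $C^4$, and $\mathbb E\exp\{\max_{1\le j\le4}\sup_\theta|\nabla^jl_1(\theta)|^\gamma\}<\infty$ for some $\gamma>0$.

**(L2)** $\mathbb El_1(\theta)$ has a unique maximiser $\theta^*$, which is interior. The matrices $D^2=-\mathbb E\nabla^2l_1(\theta^*)$ and $\Sigma=\operatorname{Var}\nabla l_1(\theta^*)$ are nonsingular.

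**(P)** $P$ has bounded variation, vanishes outside $[-1,1]$, and $\int|P|>0$.

The triangle pattern $(\frac12-|s|)\mathbf 1\{|s|\le1\}$ of Buzun and Avanesov satisfies (P).

Let $\widetilde M$ be (TP) with $\sqrt{2T_h(t)}$ replaced by $h^{-1/2}|\sum_{t<i\le t+h}\xi_i-\sum_{t-h<i\le t}\xi_i|$, where the $\xi_i$ are i.i.d. $\mathcal N(0,\Sigma_0)$ and $\Sigma_0=\frac12D^{-1}\Sigma D^{-1}$. Constants depend on $l,\Theta,P$ and the law of $Y_1$, but not on $n$ or $h$.

**Theorem 1.** For all $n\ge4h$,
$$\sup_z|\mathbb P(M>z)-\mathbb P(\widetilde M>z)|\le\frac{C\log^Cn}{h},\tag{G}$$
and with probability at least $1-C/n$,
$$\sup_z|\mathbb P(M>z)-\mathbb P^\flat(M^\flat>z)|\le C\log^Cn\,\Big(\frac1h+\frac1{\sqrt n}\Big).\tag{B}$$

The term $n^{-1/2}$ does not enter the level of the test as it is run in practice.

**Theorem 2.** Fix integers $1\le k\le R$. Draw $R$ bootstrap replicates of $M^\flat$ and reject when fewer than $k$ of them are at least $M$. For all $n\ge4h$, with $C$ depending also on $R$,
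$$\Big|\mathbb P(\text{reject})-\frac k{R+1}\Big|\le\frac{C\log^Cn}h .$$

**Theorem 3.** Let $l(y,\theta)=-(y-\theta)^2/2$, $\Theta=[-2,2]$, and let $n$ be large with $h\ge\log^3n$.

1. For any estimator of the distribution function of $M$ there is $\sigma\in\{1,1+\frac1{2\sqrt n}\}$ such that, for $\mathcal N(0,\sigma^2)$ data, its uniform error is at least $c/(\sqrt n\log n)$ with probability at least $1/4$.
2. For Rademacher data, $P=\mathbf 1_{[-1,1]}$ and $n=4h$, the left side of (G) is at least $c/(h\log n)$.
3. For Rademacher data and no pattern, that is $P_\tau(t)=\mathbf 1\{t=\tau\}$, the left side of (B) is at least $c/(\sqrt h\log n)$ with probability tending to one.

**Remark.**

1. Up to logarithms, (G) is sharp, and for $h\ge\sqrt n$ no method improves on (B). We do not prove that the term $1/h$ is necessary in (B) for $h<\sqrt n$, or in Theorem 2.
2. Lattice and skewed data are allowed, although the Gaussian weights do not match third moments.
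3. Buzun and Avanesov track the dependence on $p$ and allow non-identical distributions at the price of a bias term. Our results concern fixed $p$, the i.i.d. null and the smoothness condition (L1).

## 4 Appendix

### 4.1 Conventions

Put $\ell=\log n$ and $\varepsilon=h^{-1/2}$. A quantity is *negligible*, written $o_*$, if it is $O(n^{-A})$ for every $A$. We write $a\lesssim b$ or $a=O_*(b)$ for $|a|\le C\ell^Cb$. For random quantities this is required outside an event of negligible probability, so such bounds hold simultaneously for polynomially many indices.

In proving Theorems 1 and 2 we may assume that $n$ is large and that $h$ exceeds any fixed power of $\ell$. Otherwise the claims are trivial.

We use Azuma's inequality in its stopped form: if the increments of a martingale starting at zero have predictable bounds $b_i$ with $\sum b_i^2\lesssim\sigma^2$, for deterministic $\sigma$, then the martingale is $O_*(\sigma)$. The standard normal density is denoted by $\psi$.

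### 4.2 LRT expansion

Index the original statistic by $b=0$ and the replicates by $b=1,\dots,R$. For Theorem 1 take $R=1$. For a sequence of vectors $x=(x_i)$ put
$$B_t(x)=\varepsilon\sum_{i\le t}x_i,\qquad\|x\|=\max_t|B_t(x)|,\qquad W_t=(B_t-B_{t-h},\,B_{t+h}-B_t).$$

Let $Z_i$ collect $\nabla l_i$, $\nabla^2l_i+D^2$, $(u_i^b-1)\nabla l_i$ and $(u_i^b-1)\nabla^2l_i$, evaluated at $\theta^*$. Choose coordinates on the linear span of its support so that $Z_i$ has identity covariance. The $Z_i$ are i.i.d. and centred, with stretched exponential tails.

Define linear maps by $\Lambda_0Z_i=2^{-1/2}D^{-1}\nabla l_i(\theta^*)$ and $\Lambda_bZ_i=(u^b_i-1)\Lambda_0Z_i$, and put
$$S^b_t=\Lambda_b(B_{t+h}-2B_t+B_{t-h}),\qquad Q^b_\tau(x)=\sum_tP_\tau(t)|S^b_t(x)|.$$
Since $\Lambda_a\Lambda_b^\top=\mathbf 1\{a=b\}\Sigma_0$, the stacked map $\Lambda$ is onto. For a standard Gaussian sequence $g$, the arrays $Q^b(g)$ are i.i.d., and their maxima have the law of $\widetilde M$.

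**Lemma 1.** There are fixed homogeneous quadratic maps $q_b$ with values in $\mathbb R^p$ such that
$$\sqrt{2T^b_h(t)}=|S^b_t(Z)+\varepsilon q_b(W_t(Z))|+O_*(1/h).$$

*Proof.* By truncation, Hoeffding's inequality and a net, the first two derivatives of $L_\pm/h$ and $L^\flat_\pm/h$ are uniformly within $O_*(\varepsilon)$ of those of $\mathbb El_1$. By (L2), all maximisers in (T) and (Tb) are therefore interior and within $O_*(\varepsilon)$ of $\theta^*$.

Write lin and quad for fixed linear and homogeneous quadratic maps. Consider any of the half-window likelihoods as a function of $a$, where $\theta=\theta^*+\varepsilon a$ and $a\lesssim1$. By Taylor's formula its gradient and negative Hessian are
$$s-D^2a+\varepsilon\,\mathrm{quad}(W_t,a)+O_*(\varepsilon^2),\qquad D^2+\varepsilon\,\mathrm{lin}(W_t,a)+O_*(\varepsilon^2),$$
where $s$ is $\varepsilon$ times its score at $\theta^*$. Its maximiser is thus $D^{-2}s+\varepsilon\,\mathrm{quad}(W_t)+O_*(\varepsilon^2)$.

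For (Tb), move the origin in each half to $\hat\theta_\pm$. Both statistics then have the form $\max f_-+\max f_+-\max(f_-+f_+)$, with maximisers $a_-,a_+,a_0$, and
$$\delta:=a_+-a_-=\sqrt2D^{-1}S^b_t+\varepsilon\,\mathrm{quad}(W_t)+O_*(\varepsilon^2).$$
The first-order condition at $a_0$ and Taylor's formula give
$$\sum_\pm H_\pm(a_0-a_\pm)=0,\qquad 2T=\sum_\pm(a_0-a_\pm)^\top H'_\pm(a_0-a_\pm).$$
Here $H_\pm,H'_\pm$ are averages of negative Hessians, each of the form $D^2+\varepsilon\,\mathrm{lin}(W_t)+O_*(\varepsilon^2)$. Eliminating $a_0$ gives $2T=\delta^\top H\delta$ with $H=D^2/2+\varepsilon\,\mathrm{lin}(W_t)+O_*(\varepsilon^2)$. Expanding $H^{1/2}\delta$ finishes the proof. ∎

From now on $S,q,Q$ denote the stacked objects. Estimates involving $|S_t|$ are applied to each component, and $b$ is suppressed.

### 4.3 Dyadic coordinates

Sections 4.3–4.7 concern a stretch $1\le i\le\kappa h$ with integer $\kappa\le C\ell^3$, and positions $2h<\tau\le(\kappa-2)h$. Any range of $O(\ell^3h)$ positions takes this form after a shift and the addition of unused observations.

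On such a stretch $S$ has a right inverse $\mathcal I$. Extend a path $(s_t)_{h\le t\le(\kappa-1)h}$ by $s_t=(t/h)_+s_h$ for $t<h$, and set
$$B_t(\mathcal Is)=\Lambda^+\sum_{j\ge1}j\,s_{t-jh},$$
where $\Lambda^+$ is a right inverse of $\Lambda$. Then $S(\mathcal Is)=s$. The sum has at most $\kappa$ nonzero terms.

*Blocks of level $k$* are the integer intervals $I=(t_I,t_I']$ between consecutive points $\lfloor jh2^{-k}\rfloor$. These partitions are nested and $h$-periodic. The scale of level $k$ is $\eta=\eta_k=2^{-k}$, and its blocks have length $m\asymp h\eta$. We stop at the *base level* $k_*$, where $m\asymp\ell^{C_*}$. The constant $C_*$ is fixed in Section 4.6.

The *feature* $f_I(x)$ consists of the coefficients of $x|_I$ in an orthonormal basis of the affine functions on $I$. If $I$ has children $I',I''$, then $(f_{I'},f_{I''})$ is an orthogonal transform of $(f_I,d_I)$, which defines the *detail* $d_I$.

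A *node* $\nu$ is a feature of level $0$ or a detail of level below $k_*$. We write $x_\nu,\eta_\nu,m_\nu$ for its value, scale and block length. Nodes are ordered from coarse to fine, with the level $0$ features first. They are orthonormal coordinates on the range of $\Pi_{k_*}$, where $\Pi_k$ is the orthogonal projection onto sequences that are affine on each block of level $k$.

Summation by parts gives the following facts. Oscillations are taken over $I\cup\{t_I\}$.

* **(D1)** $|f_I(x)|\le C\eta^{-1/2}\operatorname{osc}_IB(x)$ and $\operatorname{osc}_IB(\Pi_kx)\le C\eta^{1/2}|f_I(x)|$.
* **(D2)** $B(\Pi_kx)$ and $B(x)$ have the same endpoint values and averages on blocks of level $k$. The same holds for $W$ and $S$. In particular $\|\Pi_kx\|\le C\|x\|$.
* **(D3)** If $x$ consists of nodes of level $k$ of size at most $a$, then $\|x\|\lesssim a\sqrt\eta$. For $k\ge1$, $B(x)$ has zero endpoint values and zero averages on blocks of level $k$.

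Outside a negligible event, all features and nodes of $g$ have size at most $\ell$, and $|B_t(g)-B_s(g)|\le\ell\sqrt{|t-s|/h}$.

### 4.4 Perturbations of the Gaussian statistic

In this subsection $S_t=S_t(g)$.

**Lemma 2.** Let $J$ run over the blocks of one level, or over single points with $\eta=1/h$. Then
$$\sum_J(1+|S_{t_J}|/\sqrt\eta)^{-1}\lesssim\eta^{-1/2},\qquad\text{and for }p\ge2,\qquad\sum_J(1+|S_{t_J}|/\sqrt\eta)^{-2}\lesssim1 .$$

*Proof.* It suffices to treat one period $[jh,(j+1)h]$. There the increments $\varepsilon\Lambda_b(g_{t+h}-2g_t+g_{t-h})$ are independent. So $S_{t_J}/\sqrt\eta$ runs through $x+X_i$, where $x=S_{jh}/\sqrt\eta$ and $X$ is a Gaussian random walk whose step covariances are comparable to the identity.

First let $x$ be deterministic. The density of $X_i$ is at most $Ci^{-p/2}$. Hence $\mathbb E(1+|x+X_i|)^{-a}\lesssim(1+i)^{-a/2}$ for $a\le p$, uniformly in $x$. From any starting time and point, the expected sum is therefore at most a number $\mu$ of the claimed order. By the Markov property, the sum exceeds $r(2\mu+1)$ with probability at most $2^{-r}$ (Khasminskii's argument). Take $r=\lceil\ell^2\rceil$.

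A union bound over an $\varepsilon$-net of values of $S_{jh}$ now covers the random $x$. ∎

Put $\mathsf n(s)=s/|s|$ and $\mathsf n(0)=0$. We have
$$0\le|s+e|-|s|-\langle\mathsf n(s),e\rangle\le\min\{2|e|,\,|e|^2/(2|s|)\}.\tag{N}$$
Lemma 2 gives $h^{-1}\sum_t(|S_t|+\varepsilon)^{-1}\lesssim1$. Hence, simultaneously for all $x$ with $\|x\|\lesssim\varepsilon$,
$$Q_\tau(g+x)=Q_\tau(g)+\mathcal D_\tau(x)+O_*(1/h),\qquad\mathcal D_\tau(x)=\sum_tP_\tau(t)\langle\mathsf n(S_t),S_t(x)\rangle.\tag{Lin}$$

For each node let $V_\nu$ be an even polynomial map of degree at most two in $(f_I,d_I)$, with coefficients $O_*(m_\nu^{-1/2})$. For a level $0$ feature the argument is $f_I$ alone. We identify $V_\nu(x)$ with the sequence that has this value at node $\nu$ and no other coordinates.

For $p=1$ we also need cutoffs that mark the zeros of $S$. Put $\chi_\nu=1$ at level $0$. At other levels put
$$\chi_\nu(x)=\min\Big\{1,\Big(2-\frac{\min|S^b_t(x)|}{\ell^2\sqrt{\eta_\nu}}\Big)_+\Big\},$$
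where the inner minimum is over $b$ and those $t\in\{t_I-h,t_I,t_I+h\}$ for which $S_t$ is defined. The function $\chi_\nu$ is even and depends only on nodes of coarser levels.

**Lemma 3.** Fix a level, with scale $\eta$. The following bounds are uniform in $\tau$, and the sums run over the nodes of that level.

(a) If $S(x)\lesssim a$ and its block averages are $O_*(a\sqrt\eta)$, then $\mathcal D(x)\lesssim a\sqrt\eta$.

(b) $\mathcal D(\sum V_\nu(g))\lesssim\varepsilon\eta+1/h$ for $p\ge2$. For $p=1$ the bound is $\varepsilon\eta^{3/4}+1/h$.

(c) For $p=1$, $\mathcal D(\sum(1-\chi_\nu(g))V_\nu(g))\lesssim\varepsilon\eta$.

*Proof.* Level $0$ is trivial, so assume $\eta<1$.

(a) On each block $J$, freeze $P_\tau(t)\mathsf n(S_t)$ at $t_J$. The frozen sum is $O_*(a\sqrt\eta)$. The error is
$$\lesssim a\eta\sum_J\big\{\operatorname{osc}_J(hP_\tau)+(1+|S_{t_J}|/\sqrt\eta)^{-1}\big\}\lesssim a\sqrt\eta$$
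by (P) and Lemma 2.

(c) The path $S(V_\nu)$ is $O_*(\varepsilon)$. It lives on at most three blocks and sums to zero on each. If $\chi_\nu<1$, the sign of $S_t$ is constant on each of them. Only the variation of $P$ contributes, and the total is $O_*(\varepsilon\eta)$.

(b) Put $w=S(\sum V_\nu(g))\lesssim\varepsilon$. By summation by parts and (P), it suffices to bound the partial sums of $h^{-1}\langle\mathsf n(S_t),w_t\rangle$ within one period. An incomplete block contributes $O_*(\varepsilon\eta)$. Moving $S_{jh}$ to the nearest point of an $\varepsilon$-net costs $O_*(1/h)$, by Lemma 2.

In the notation of that lemma we may thus fix $x$ and study $\varepsilon\eta\sum_i\Gamma_i(x+X_i)$, where
$$\Gamma_i(s)=\frac1{\varepsilon\eta h}\sum_{t\in J_i}\Big\langle\mathsf n\Big(s+\frac{S_t-S_{t_{J_i}}}{\sqrt\eta}\Big),w_t\Big\rangle .$$
The function $\Gamma_i$ and the step $X_{i+1}-X_i$ depend only on the restriction $g^{(i)}$ of $g$ to $J_i$ and $J_i\pm h$. These restrictions are independent. Set $\Gamma_i=0$ on the symmetric negligible event where $g^{(i)}$ violates the bounds at the end of Section 4.3.

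Expand $\mathsf n$ around $s$. The constant term vanishes because $w$ sums to zero on $J_i$. The linear term is odd in $g^{(i)}$, because $w$ is even. Therefore
$$\Gamma_i(s)\lesssim(1+|s|)^{-1},\qquad\bar\Gamma_i(s):=\mathbb E\Gamma_i(s)\lesssim(1+|s|)^{-2}.$$
By Azuma's inequality and the proof of Lemma 2, $\sum(\Gamma_i-\bar\Gamma_i)(x+X_i)$ is $O_*(1)$ for $p\ge2$ and $O_*(\eta^{-1/4})$ for $p=1$. For $p\ge2$ the same lemma gives $\sum\bar\Gamma_i(x+X_i)\lesssim1$, which finishes this case.

For $p=1$, the function $\bar\Gamma_i$ is odd and supported in $|s|\lesssim1$. It is thus the derivative of an $O_*(1)$ function supported in the same interval. Fix the last index of the partial sum and put
$$G_i(s)=\sum_{j\ge i}\mathbb E\,\bar\Gamma_j(s+X_j-X_i).$$
Move the derivative onto the Gaussian density. The term with $j>i$ is then $O_*((j-i)^{-1})$, and its derivative is
$$\lesssim(j-i)^{-3/2}\exp\{-c(|s|-\ell^C)_+^2/(j-i)\}.$$
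Hence $G_i\lesssim1$, and the oscillation of $G_i$ on $[s-\ell,s+\ell]$ is $O_*((1+|s|)^{-1})$.

Consider the Doob martingale $\sum_{j<i}\bar\Gamma_j(x+X_j)+G_i(x+X_i)$. Discarding steps of $X$ larger than $\ell$ changes it negligibly. It starts at $O_*(1)$, and its increments are then $O_*((1+|x+X_i|)^{-1})$. By Azuma's inequality it is $O_*(\eta^{-1/4})$. ∎

We record a consequence of (Lin), (D3) and Lemma 3(a).

**(Err)** If $\|x-g\|\lesssim\varepsilon$, then changing every node of $x$ by $O_*(1/m_\nu)$, or changing $x$ by $O_*(1/h)$ in $\|\cdot\|$, changes $Q(x)$ by $O_*(1/h)$.

### 4.5 Anti-concentration

**Lemma 4.** Let $F$ be the maximum of $Q^b_\tau$ over an interval of positions in the stretch. For all $z$ and $0<a\le h^{-1/4}$,
$$\mathbb P(|F(g)-z|\le a)\lesssim a\,\mathbb P(F(g)>z)+o_* .$$

*Proof.* By (P), there are a sign $\sigma$ and an interval of length $4c$ on which $\sigma P\ge c$. By a union bound over $O_*(1)$ pieces, we may assume that $\tau$ ranges over at most $ch$ positions. Then $\sigma P_\tau(t)\ge c/h$ for all these $\tau$, on a common time interval of length $3ch$.

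Take about $\ell^2$ equally spaced times in its middle third. At each of them, $S_t$ contains a fresh Gaussian term with covariance of order $\ell^{-2}$. So, outside a negligible event, $|S_{t_0}|\ge1/\ell$ at one of these times. For some signed coordinate vector $e$ we also have $\langle\mathsf n(S_{t_0}),e\rangle\ge p^{-1/2}$.

Fix $(t_0,e)$, for which there are $O_*(1)$ choices. Let $v$ be the image under $\mathcal I$ of the path $\sigma e\,(1-\ell^5|t-t_0|/h)_+$ in component $b$. Its Euclidean norm $|v|$ is $O_*(1)$.

Let $E$ be the set on which the two inequalities for $S_{t_0}$ hold, $g$ obeys the bounds of Section 4.3, $|\langle g,v\rangle|\le\ell|v|$, and $|F-z|\le a$. For $g\in E$ and $0\le s\le s_0=\ell^{-C}$, the direction of $S_t(g+sv)$ is within $o(1)$ of $\mathsf n(S_{t_0})$ when $|t-t_0|\le h/\ell^5$. Thus every $Q_\tau(g+sv)$, and hence $F(g+sv)$, increases at rate at least $c'\ell^{-5}$.

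Put $s_1=3a\ell^5/c'$. The sets $E+js_1v$, $1\le j\le s_0/s_1$, are therefore disjoint and contained in $\{F>z\}$. For large $C$, the Gaussian shift formula shows that each has probability at least $\mathbb P(E)/2$. So $\mathbb P(E)\lesssim a\,\mathbb P(F>z)$. ∎

In particular, the atoms of these maxima and of $\widetilde M$ are negligible.

### 4.6 Second-order coupling

Truncate $Z_i$ at a power of $\ell$, then recentre and restandardise. This has a negligible effect on the expansion in Lemma 1. So assume that $|Z_i|\le\ell^C$, with moments of each fixed order bounded.

Let $\varphi_I$ be the characteristic function of $f_I(Z)$, and write
$$e^{\omega\cdot\omega/2}\varphi_I(\omega)=\sum_\alpha c_\alpha(\mathrm i\omega)^\alpha .$$
For complex $|\omega|\le m^{1/6}\ell^{-C}$, the logarithm of the left side is $O_*(|\omega|^3m^{-1/2})$, hence bounded. Cauchy's estimate gives $|c_\alpha|\le(\ell^Cm^{-1/6})^{|\alpha|}$. The coefficients of orders $1$ and $2$ vanish. Those of orders $3,4,5$ are multiples of cumulants and are $O(m^{1-|\alpha|/2})$.

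Choose $C_*$ so large that $\ell^Cm^{-1/6}\le\ell^{-10}$ at all levels. We also require the $O_*(m^{-1/2})$ terms in the proof of Lemma 5 to be at most $1/2$; their constants do not involve $C_*$. With $K=\lceil\ell^2\rceil$ and the Hermite polynomials $H_\alpha$, define the signed Gram–Charlier density
$$e_I=\psi\sum_{|\alpha|\le K}c_\alpha H_\alpha .$$
It has three properties.

* **(E1)** On $|x|\le5\ell$, the function $e_I/\psi-1$ is an odd cubic with coefficients $O(m^{-1/2})$, plus $O_*(1/m)$. The mass of $|e_I|$ outside $|x|\le\ell$ is negligible, so $\int|e_I|=1+o_*$.
* **(E2)** $\hat e_I-\varphi_I$ is negligible for $|\omega|\le\ell^5$, and $|\hat e_I(\omega)|\le e^{|\omega|-|\omega|^2/2}$ for all real $\omega$.
* **(E3)** The $f_I$-marginal of $e_{I'}\otimes e_{I''}$ is within $o_*$ of $e_I$ in $L^1$.

For (E1), use $|H_\alpha(x)|\le(|x|+\sqrt{|\alpha|})^{|\alpha|}$, the bound $\sum_{|\alpha|\le K} c_\alpha^2\alpha!\le2$ and the Cauchy–Schwarz inequality. Property (E2) follows by summing the coefficient bounds. In (E3), the two Hermite expansions agree up to degree $K$. The remaining coefficients have degree $j\in(K,2K]$ and size at most $(C\ell^{-10})^j$, so their contribution is negligible in $L^2(\psi)$.

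**Lemma 5.** There are polynomials $V_\nu$ as in Section 4.4, and functions $r_\nu$ with $\sup|r_\nu|\lesssim m_\nu^{-1/2}$. Each $r_\nu$ depends on $x_\nu$ and earlier nodes, and has zero Gaussian mean in $x_\nu$. For any weights $\lambda_\nu(x)\in[0,1]$ depending only on nodes before $\nu$, there is a random sequence $y=y^\lambda(g)$ such that:

1. $y-g$ consists of nodes, $\|y-g\|\lesssim\varepsilon$, and $y_\nu=g_\nu+\lambda_\nu(y)V_\nu(g)+O_*(1/m_\nu)$;
2. $y$ has density $\prod_\nu(1+\lambda_\nu r_\nu)$ with respect to the law of $g$;
3. for $\lambda\equiv1$, the joint law of the base features of $y$ is within $o_*$ of $\bigotimes e_I$ in total variation.

*Proof.* In the coordinates $(f,d)=(f_I,d_I)$, write $e_{I'}\otimes e_{I''}=\psi(f)\psi(d)(1+a)$. For a level $0$ feature use $e_I$ instead; then $f$ is absent and $d$ is the node itself.

Multiply $a$ by a smooth cutoff that equals one for $|f|,|d|\le3\ell$ and zero for $|(f,d)|\ge5\ell$. Call the result $\tilde a$, and put
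$$r=\frac{1+\tilde a}{1+\int\tilde a(f,d')\psi(d')\,\mathrm dd'}-1 .$$
Then $r$ has zero mean in $d$ and is $O_*(m^{-1/2})$ everywhere. For $|f|,|d|\le3\ell$ we have $r=r_3+O_*(1/m)$, where $r_3$ is an odd cubic in $(f,d)$ with zero mean in $d$. By (E1) and (E3), $e_I(f)\psi(d)(1+r)$ is within $o_*$ of $e_{I'}\otimes e_{I''}$ in $L^1$. Thus 2 implies 3, by induction over the nodes.

Let $O_s$ be the Ornstein–Uhlenbeck semigroup in $d$, and set $w=\int_0^\infty\nabla O_sr\,\mathrm ds$. Then $\operatorname{div}(\psi w)=-\psi r$. With $\zeta$ standard normal,
$$\nabla O_sr=(e^{2s}-1)^{-1/2}\,\mathbb E\big[\zeta\,r(f,e^{-s}d+\sqrt{1-e^{-2s}}\zeta)\big].$$
So $w\lesssim m^{-1/2}$ everywhere. For $|f|,|d|\le2\ell$ we get $w=V_\nu+O_*(1/m)$, where $V_\nu=\int_0^\infty\nabla O_sr_3\,\mathrm ds$ is even and of degree at most two.

By the continuity equation, the flow of the smooth bounded field $w/(1+sr)$ carries $\psi$ at time $0$ to $\psi(1+sr)$ at time $s$. Go through the nodes in order. Let $y_\nu$ be the position at time $\lambda_\nu(y)$ of this flow, started at $g_\nu$ with $f=f_I(y)$. This gives 2.

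It also gives $y_\nu-g_\nu\lesssim m_\nu^{-1/2}$. Hence $\|y-g\|\lesssim\varepsilon$ by (D3), and $f_I(y)-f_I(g)\lesssim m^{-1/2}$ by (D1). The velocity along the flow is therefore $V_\nu(g)+O_*(1/m_\nu)$, which proves 1. ∎

The next lemma replaces Cramér's condition.

**Lemma 6.** The data and weights can be coupled with $g$ so that, for $y=y^1(g)$,
$$\mathrm{TP}(\tau)=\sum_tP_\tau(t)|S_t(y)+\varepsilon q(W_t(y))|+O_*(1/h).$$

*Proof.* Number the base blocks $I_1,I_2,\dots$, and prepend an independent Gaussian block $I_0$ of the same length as $I_1$. It adds a constant to the partial sums, which cancels in $W$. Let $N_j$ be the average over $I_j$ of the unnormalised partial sums, and let $\zeta_j$ be independent standard Gaussian vectors.

*Step 1: the laws of $(N_j+\zeta_j)_j$ for $Z$ and for $y$ are within $o_*$ in total variation.* These variables depend on the sequence only through its base features. By Lemma 5 it suffices to replace the law of $f_{I_j}(Z)$ by $e_{I_j}$, which we do from left to right.

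At step $j$, the blocks $I_{j-1},I_j$ and the noise $\zeta_j$ enter through three vectors: their contribution to $N_{j-1}$, their contribution to $N_j+\zeta_j$, and the sum over the two blocks. All other factors have total variation at most $2$ in product. So we only need to compare the two signed laws of this triple.

Let $\omega_1,\omega_2,\omega_3$ be the dual variables, $\omega_0=\omega_2+\omega_3$ and $m=|I_j|$. The difference of the Fourier transforms is
$$e^{-|\omega_2|^2/2}\,\hat e_{I_{j-1}}\cdot(\varphi_{I_j}-\hat e_{I_j}).$$
The argument of $\hat e_{I_{j-1}}$ has norm comparable to $\sqrt m(|\omega_0|+|\omega_1|)$. The summands in $I_j$ carry the frequencies $\omega_0-\omega_2i/m$, $0\le i<m$.

By (E2), the integral of the modulus is negligible outside the region $|\omega_2|\le\ell$, $\sqrt m(|\omega_0|+|\omega_1|)\le\ell$. Inside it there are two cases.

* If $\sqrt m|\omega_2|\le\ell^4$, the last factor is negligible by (E2).
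* Otherwise $\hat e_{I_j}$ is negligible. The frequencies with $i\le m/\ell^2$ are $o(1)$, and their squared norms sum to at least $c|\omega_2|^2m\ell^{-6}\ge c\ell^2$. So $|\varphi_{I_j}|\le e^{-c'\ell^2}$.

By Fourier inversion, the two densities differ by $o_*$ uniformly. Both measures have negligible mass outside a ball of radius $n$, so they are within $o_*$ in total variation. We may therefore couple $Z$ and $y$ so that the arrays $(N_j+\zeta_j)$ coincide outside a negligible event.

*Step 2: the statistic is a function of this array, up to $O_*(1/h)$.* For either sequence put $s_t=S_t+\varepsilon q(W_t)$. On a base block $J$, let $\bar s_J$ be the same expression computed from the block averages $\varepsilon N_j$. Let $s^\zeta_J$ be computed from $\varepsilon(N_j+\zeta_j)$.

Since $m\lesssim1$, the difference $s_t-\bar s_J$ is $O_*(\varepsilon)$ on $J$, with average $O_*(\varepsilon^2)$. Moreover,
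$$s^\zeta_J-\bar s_J=\varepsilon\Lambda(\zeta_{J+h}-2\zeta_J+\zeta_{J-h})+O_*(\varepsilon^2).$$
The bound $h^{-1}\sum_J(|\bar s_J|+\varepsilon)^{-1}\lesssim1$ holds for $y$ by Lemma 2. It passes to $Z$ through the common values $s^\zeta_J$.

Now apply (N) at $\bar s_J$, both to $|s_t|$ and to $|s^\zeta_J|$, and sum with weights $P_\tau(t)$. The remainders total $O_*(1/h)$. The first linear term is $O_*(1/h)$, by (P) and the bound on the block averages. The second is, up to $O_*(1/h)$, conditionally centred Gaussian with standard deviation $O_*(\varepsilon h^{-1/2})$. So for both sequences $\sum_tP_\tau(t)|s_t|$ is within $O_*(1/h)$ of the same quantity. Lemma 1 concludes the proof. ∎

### 4.7 Gaussian approximation

Arrays indexed by $(b,\tau)$, with $\tau$ in the stretch, carry the maximum norm.

**Theorem 4 (Local approximation).** Let $\mathcal A$ be a Borel set of arrays such that
$$\mathbb P\{\operatorname{dist}(Q(g),\partial\mathcal A)\le a\}\le\beta a+o_*\qquad\text{for }0<a\le h^{-1/3}.$$
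Then
$$\mathbb P(\mathrm{TP}\in\mathcal A)-\mathbb P(Q(g)\in\mathcal A)\lesssim\beta/h+o_* .$$

*Proof.* Let $\Psi$ be the signed distance to $\partial\mathcal A$, positive inside $\mathcal A$. It is 1-Lipschitz, and $F=\Psi\circ Q$ is even.

*Step 1: the likelihood correction.* Define the even maps
$$U_k(x)=\Pi_k\mathcal I[\varepsilon q(W(\Pi_kx))],\qquad U_{-1}=0 .$$
Since $q$ is quadratic, (D2) gives
$$\|U_k(x)-U_k(x')\|\lesssim\varepsilon(\|x\|+\|x'\|)\|x-x'\|.\tag{U}$$
The same bound holds for $U_k$ and $U_{k-1}$ in the seminorm $\|x\|_k=\|\Pi_kx\|+\max_I|f_I(x)|$, where $I$ runs over level $k$. This follows from (D1), because $\mathcal I$ maps a path of size $a$ with block oscillations $a\sqrt\eta$ to a sequence whose path $B$ obeys these bounds up to $O_*(1)$.

By (D2), the averages of $S(U_k(g))$ and $\varepsilon q(W(g))$ on a block of level $k$ both equal $\varepsilon q(\bar W)+O_*(\varepsilon\eta_k)$, where $\bar W$ is the block average of $W(g)$. Both paths oscillate by $O_*(\varepsilon\sqrt{\eta_k})$ on the block. Lemma 3(a) therefore gives
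$$\mathcal D(U_k(g)-U_{k-1}(g))\lesssim\varepsilon\eta_k .$$
At the base level we get $S(U_{k_*}(g))=\varepsilon q(W(g))+O_*(1/h)$.

*Step 2: a chain of perturbations.* For $-1\le k\le k_*$ put
$$\lambda^k_\nu=\begin{cases}1,&\eta_\nu\ge\eta_k,\\ \chi_\nu,&p=1\text{ and }\eta_\nu<\eta_k\le\eta_\nu^{3/4},\\0,&\text{otherwise,}\end{cases}\qquad A_k=\sum_\nu\lambda^k_\nu V_\nu+U_k .$$
Let $F_k=F(g+A_k(g))$. Then $F_{-1}=F(g)$. By Lemmas 5 and 6, Step 1 and (Err), $F_{k_*}=\Psi(\mathrm{TP})+O_*(1/h)$.

The field $v=A_k-A_{k-1}$ is even, and
$$\mathcal D(v(g))\lesssim\varepsilon\eta_k+1/h.\tag{Mv}$$
For $p\ge2$ this is Lemma 3(b) and Step 1. For $p=1$ it is trivial when $\eta_k>1/16$. Otherwise $v$ has weights $1-\chi_\nu$ at level $k$, and weights $\chi_\nu$ at the levels with $\eta_k\le\eta_\nu^{3/4}<2\eta_k$. Lemma 3(b) and (c) cover both.

We claim that, for some $\delta\lesssim1/h$ and all $z\lesssim1/h$,
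$$\mathbb P(F_k>z+\delta)\le\mathbb P(F_{k-1}>z-\delta)+O_*(\beta/h)+o_*,\tag{St}$$
and that the same holds with $k$ and $k-1$ exchanged. There are $O(\ell)$ steps, so the theorem follows by summing (St) and using the hypothesis once more.

Put $\rho=\varepsilon/\eta_k$, and let $C_1$ be a large constant. If $\rho\ge\ell^{-C_1}$, then (Mv) and (Lin) give $F_k-F_{k-1}\lesssim1/h$, which implies (St). From now on assume $\rho<\ell^{-C_1}$.

*Step 3: the midpoint is nearly Gaussian.* Call a random sequence *$\rho$-close* if its law is within $o_*$ in total variation of a measure with density $1+O_*(\rho)$ with respect to the law of $g$.

Let $\lambda=(\lambda^k+\lambda^{k-1})/2$ and $y'=y^\lambda(g)$. A level has $O_*(\eta^{-1})$ nodes. For $p=1$, Lemma 2 shows that only $O_*(\eta^{-1/2})$ of them have $\chi_\nu>0$, whether $\chi_\nu$ is evaluated at $g$ or at $y'$. At both points, therefore,
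$$\sum_\nu\frac{\lambda_\nu^2}{m_\nu}\lesssim\sum_{\eta\ge\eta_k}\frac1{h\eta^2}+\sum_{\eta^{3/4}\ge\eta_k}\frac1{h\eta^{3/2}}\lesssim\rho^2 .$$
The sum $\sum\lambda_\nu r_\nu$ is a martingale under the law of $g$. Under the law of $y'$ its compensator is $O_*(\rho^2)$. By Azuma's inequality, $\prod(1+\lambda_\nu r_\nu)=1+O_*(\rho)$ outside a set that is negligible under both laws. So $y'$ is $\rho$-close.

The map $\Phi=\mathrm{id}+(U_k+U_{k-1})/2$ acts only on the range of $\Pi_k$, which has dimension $O_*(1/\eta_k)$. Take a $\|\cdot\|_k$-ball of radius $O_*(1)$ such that the concentric ball of half the radius contains $\Pi_kg$ outside a negligible event.

On the larger ball, $\Phi-\mathrm{id}$ has size and Lipschitz constant $O_*(\varepsilon)$. Hence $\Phi$ is injective there, and by the contraction principle its image contains the smaller ball. Moreover $\log\det\nabla\Phi\lesssim\varepsilon/\eta_k$ and $|\Phi(x)|^2-|x|^2\lesssim\varepsilon/\eta_k$. By a change of variables, $\Phi(g)$ is $\rho$-close. Consequently $y=\Phi(y')$ is $\rho$-close too.

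*Step 4: parity.* Moving the argument from $g$ by $O_*(\varepsilon)$ in $\|\cdot\|$ changes $V_\nu$ by $O_*(1/m_\nu)$ and $\chi_\nu$ by $O_*(m_\nu^{-1/2})$. By (U), it changes $U_k$ by $O_*(1/h)$. So Lemma 5 and (Err) give
$$F(y+v(y)/2)=F_k+O_*(1/h),\qquad F(y-v(y)/2)=F_{k-1}+O_*(1/h).$$

Consider
$$\Delta(x)=\mathbf 1\{F(x+v(x)/2)>z\}-\mathbf 1\{F(x-v(x)/2)>z\}.$$
Since $F$ and $v$ are even, $\Delta$ is odd, and $\mathbb E\Delta(g)=0$. By (Mv) and (Lin), $\Delta(g)\ne0$ forces $F(g)\lesssim\varepsilon\eta_k+1/h$. As $y$ is $\rho$-close,
$$\mathbb E\Delta(y)\lesssim\rho\,\mathbb E|\Delta(g)|+o_*\lesssim\frac\varepsilon{\eta_k}\,\beta\Big(\varepsilon\eta_k+\frac1h\Big)+o_*\lesssim\frac\beta h+o_* .$$
This proves (St) in both directions. ∎

### 4.8 Gaussian comparison

We return to the whole sample. Conditionally on the data, a first-order estimate is enough.

**Lemma 7.** For all samples outside a negligible set, the weights can be coupled with a standard Gaussian $g$ so that $\max_\tau|\mathrm{TP}^\flat(\tau)-Q^0_\tau(g)|\lesssim\varepsilon$ outside an event of negligible conditional probability.

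*Proof.* Given the data, the vectors $(u_i-1)\Lambda_0Z_i$ are independent and Gaussian. By truncation and Hoeffding's inequality, their sum over any interval $I$ has covariance $C_I=|I|\Sigma_0+O_*(\sqrt{|I|})$.

Halve $[1,n]$ repeatedly, until the lengths reach a large power of $\ell$. Generate the total sum as $C_{[1,n]}^{1/2}\zeta$. Given the sum $s$ over $I=I'\cup I''$, generate the sum over $I'$ as
$$C_{I'}C_I^{-1}s+(C_{I'}^{-1}+C_{I''}^{-1})^{-1/2}\zeta_I .$$
Use the same standard normal vectors for the sequence $\Lambda_0g_i$.

The two total sums differ by $O_*(1)$. Since $s\lesssim\sqrt{|I|}$, the discrepancy on either half is at most $2/3$ of that on $I$, plus $O_*(1)$. Hence all partial sums differ by $O_*(1)$. Finally, by Markov's inequality, Lemma 1 holds conditionally for all samples outside a negligible set. ∎

### 4.9 LRT bootstrap precision

*Proof of Theorem 1.* Fix $z$. If $n\le8h\ell^3$, then (G) follows from Theorem 4 and Lemma 4. Lemmas 7 and 4 then give (B), because $\varepsilon\lesssim n^{-1/2}$.

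Otherwise, split the positions into $N\asymp n/h$ consecutive groups with sizes in $[4h,8h]$ and $N\ge\ell^3$. The group maxima $M_1,\dots,M_N$ are one-dependent under the true, the Gaussian and the conditional bootstrap law.

For a one-dependent sequence $\vartheta_1,\dots,\vartheta_N$ and $0\le j<j'\le N+1$, put
$$\mathsf G_{jj'}=\mathbb E\prod_{j<i<j'}\vartheta_i,\qquad\mathsf K_{jj'}=\mathbb E\prod_{j<i<j'}(\vartheta_i-1).$$
Set $\mathsf G_{jj}=1$, and let all other entries be zero. Expand $\prod(1+(\vartheta_i-1))$ and factor each term over its runs of consecutive indices. This gives $\mathsf G=(\mathsf I-\mathsf K)^{-1}$. For two such laws, with $\mathsf E=\mathsf K'-\mathsf K$, it follows that
$$\mathsf G'-\mathsf G=\mathsf G\mathsf E\mathsf G'=\mathsf G\mathsf E\mathsf G+\mathsf G\mathsf E\mathsf G'\mathsf E\mathsf G.\tag{Res}$$

Take $\vartheta_i=\mathbf 1\{M_i\le z\}$, so that $\mathsf G_{0,N+1}$ is the distribution function of the overall maximum at $z$. Let $\mathsf K,\mathsf G$ refer to the Gaussian law. Let $\pi$ be the Gaussian probability that the maximum over $4h$ consecutive positions exceeds $z$. By stationarity, each group has Gaussian exceedance probability in $[\pi,2\pi]$.

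Call an entry *short* if $j'-j\le\ell^2$. A short entry of $\mathsf K$ is, up to sign, the probability that all groups in a run exceed $z$. By Lemma 4, Theorem 4 applies to this event with $\beta\lesssim\pi$. Use it for $b=0$ and for $b=1$, and use Lemma 7. For short entries we obtain
$$\mathsf E^{\rm true}\lesssim\pi/h+o_*,\qquad\mathbb E\,\mathsf E^\flat\lesssim\pi/h+o_*,\qquad\mathsf E^\flat\lesssim\varepsilon\pi+o_* .\tag{Loc}$$

If $\pi\le n^{-2}$, a union bound shows that all three overall exceedance probabilities are $O(1/n)$. Otherwise the terms $o_*$ can be dropped. Every group then has exceedance probability in $[\pi/2,3\pi]$ under all three laws. Using every second group gives
$$\mathsf G_{jj'},\ \mathsf G'_{jj'}\le e^{-\pi(j'-j-1)/4}.$$
If $\pi>1/4$, all three distribution functions are thus negligible at $z$.

Let $n^{-2}<\pi\le1/4$. Long entries of $\mathsf K,\mathsf K'$ are at most $(3/4)^{(\ell^2-1)/2}$, hence negligible. In each remaining term of the $(0,N+1)$ entry of (Res), the factors $\mathsf G,\mathsf G'$ multiply to at most $e^{-\pi N/8}$.

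For the true law, the first identity in (Res) gives the bound $O_*(N\pi e^{-\pi N/8}/h)\lesssim1/h$. This is (G).

For the bootstrap, the quadratic term in (Res) is $O_*((N\pi\varepsilon)^2e^{-\pi N/8})\lesssim1/h$. The linear term has deterministic coefficients, and $\mathsf E^\flat_{jj'}$ depends only on the data used by the groups between $j$ and $j'$. Its summands therefore split into $O_*(1)$ families of independent variables. Truncate them at the last bound in (Loc) and apply Hoeffding's inequality. The linear term is
$$\lesssim e^{-\pi N/8}\Big(\frac{N\pi}h+\sqrt N\,\varepsilon\pi\Big)\lesssim\frac1h+\frac\varepsilon{\sqrt N}\lesssim\frac1h+\frac1{\sqrt n}.$$

This proves (B) at a fixed $z$, outside an event that is negligible uniformly in $z$. Since $\widetilde M$ has negligible atoms, $O(n)$ points cut the line into intervals of $\widetilde M$-probability at most $2/n$. A union bound over these points and monotonicity give the supremum over $z$. ∎

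### 4.10 Level of the test

*Proof of Theorem 2.* We use the joint law of the data and the weights. In the Gaussian model the $R+1$ maxima are i.i.d. with negligible ties, so the rejection probability is $k/(R+1)+o_*$.

If $n\le8h\ell^3$, apply Theorem 4 to the rejection region. On its boundary, the maximum for $b=0$ equals another maximum. Independence and Lemma 4 give $\beta\lesssim1$.

Otherwise use the groups of Section 4.9, now with vectors of maxima $M_i\in\mathbb R^{R+1}$. Choose $z$ with $\pi\asymp\ell^2/N$. By (Loc), each coordinate of each $M_i$ exceeds $z$ with probability in $[\pi/2,3\pi]$ under both laws. So all $R+1$ overall maxima exceed $z$ outside a negligible event.

Let $\vartheta_i$ act on bounded functions on $[z,\infty)^{R+1}$ by $(\vartheta_if)(\mu)=f(\mu\vee M_i)$, with the coordinatewise maximum. These operators are commuting contractions, and (Res) holds with operator entries.

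Let $\phi$ be the rejection indicator as a function of the $R+1$ maxima. The rejection probability is $(\mathsf G_{0,N+1}\phi)(z,\dots,z)+o_*$. By (Res), it suffices to bound $\sum_{j<j'}\sup_\mu|\mathsf E_{jj'}\phi(\mu)|$.

For a run of $r$ groups with maxima $x_1,\dots,x_r$, the number $\mathsf K_{jj'}\phi(\mu)$ is the expectation of
$$\Xi=\sum_{A\subset\{1,\dots,r\}}(-1)^{r-|A|}\,\phi\big(\mu\vee\max_{i\in A}x_i\big).$$
This integer satisfies $|\Xi|\le C(r+1)$. Indeed, split according to the at most $r+1$ possible values of coordinate $0$. This writes $A\mapsto\phi(\mu\vee\max_Ax_i)$ as a signed sum of at most $C(r+1)$ indicators $\mathbf 1\{A\subset A_0\}$. Each of these has alternating sum $0$ or $1$.

Also, $\Xi=0$ if some $x_i$ is at most $z$ in all coordinates. A long run therefore contributes at most $C(r+1)(3(R+1)\pi)^{r/2}=o_*$.

For a short run, $\Xi$ is locally constant off the union of the sets $\{x^0_i=x^b_{i'}\ge z\}$, $b\ge1$, and $\{x^b_i=\mu^{b'}\}$. Use Lemma 4, the independence of the Gaussian components, and $\mu^{b'}\ge z$. They show that the Gaussian probability of being within $a$ of this union is $O_*(a\pi)+o_*$.

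Theorem 4, applied to the $O_*(1)$ level sets of $\Xi$, gives $\mathsf E_{jj'}\phi(\mu)\lesssim\pi/h$ uniformly in $\mu$. The total is $O_*(N\pi/h)\lesssim1/h$. ∎

### 4.11 Lower bounds

*Proof of Theorem 3.* Outside a negligible event, all maximisers are interior. Then $\sqrt{2T_h(t)}$ is the absolute difference of the two half-window sums, divided by $\sqrt{2h}$.

1. Under $\mathcal N(0,\sigma^2)$, the law of $M$ is within $o_*$ of that of $\sigma\widetilde M$, where $\widetilde M$ corresponds to unit variance.

   We have $n^{-2}\le|\widetilde M|\le n$ with probability at least $1/2$. The upper bound is clear. The lower bound follows from Lemma 4 with $z=0$, $a=n^{-2}$ and a union bound over the groups. For this $a$, the proof of that lemma needs only $h\ge\ell^3$.

   Let $\sigma=1+1/(2\sqrt n)$. The set $n^{-2}\le|z|\le n$ is covered by $O(\ell\sqrt n)$ half-open intervals with endpoints of the form $z,\sigma z$. One of them has probability at least $c/(\ell\sqrt n)$, so the two distribution functions are that far apart. The Kullback–Leibler divergence between the two samples is at most $n(\sigma-1)^2=1/4$. Their total variation distance is thus below $1/2$, and Le Cam's two-point argument gives the claim.

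2. There is a single position $\tau$, and
$$\mathbb E\sqrt{2T_h(t)}=\sqrt{2h}\binom{2h}h4^{-h}=\sqrt{2/\pi}\,\Big(1-\frac1{8h}+O(h^{-2})\Big).$$
So $\mathbb E\widetilde M-\mathbb EM\ge c/h$. Both variables are nonnegative and uniformly sub-Gaussian. Integrating the difference of their tails over $[0,\ell]$ gives the claim.

3. $M$ takes values in $\sqrt{2/h}\,\mathbb Z$ and lies in $[0,\ell]$ outside a negligible event. It therefore has an atom of mass at least $c/(\ell\sqrt h)$.

   With probability tending to one, no half-window is constant. For such data, outside a conditionally negligible event, each $T^\flat_h(t)$ equals a nonconstant rational function of the Gaussian weights. Hence the atoms of $M^\flat$ are negligible. The two distribution functions then differ by at least half the mass of the atom of $M$, up to $o_*$. ∎
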